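# Limiting posteriors in Bayesian linear regression with arbitrary design and bounded SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior of a linear statistic in correctly specified Bayesian linear regression with a compactly supported product prior. The only assumption on the design is a bound on its operator norm. Lee, Deb and Mukherjee proved asymptotic normality for mean-field designs at high temperature, and asked what happens beyond that regime. We show that, apart from influential coefficients and countably many noise levels, every limit is the posterior of a Gaussian process given a translation-invariant σ-field. The limit is normal if and only if the posterior variance concentrates, or equivalently the Bayes estimator and its error have vanishing fourth cumulants. Normality can fail: we construct sparse designs for which the posterior is close to a *discrete* Gaussian on a whole interval of noise levels. As an application, we prove a Bernstein–von Mises theorem for any design on which polynomial estimators attain an oracle Bayes risk. This covers mean-field designs at every temperature.

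## 1. Introduction

Our object of study is the model

$$y=X\beta+\sigma\varepsilon,\qquad \beta_1,\dots,\beta_p\overset{\text{i.i.d.}}{\sim}\mu,\qquad \varepsilon\sim \mathrm N(0,I_n),\tag{1.1}$$

where the $n\times p$ design $X$, the prior $\mu$ and the noise level $\sigma$ are known. We want the posterior law $\pi$ of $T=q^\top\beta$, the mean response at a new feature vector $q$. When $\|X\|/\sigma$ stays bounded, the posterior does not contract and classical Bernstein–von Mises theory does not apply.

First-order quantities in this bounded signal-to-noise ratio (SNR) regime are understood for mean-field designs [17] and Gaussian designs [1]. Lee, Deb and Mukherjee [14] initiated the study of the limit law of $\pi$. They proved normality for delocalized $q$ under high-temperature and strong mean-field conditions, and posed the removal of the former as an open problem. Later work treats estimated parametric priors for i.i.d. designs [13], finitely many coordinates for Gaussian designs [20], and projections of spin systems satisfying a Poincaré inequality [5]. These results all rely on weak dependence or on a random design.

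Three toy models indicate what could happen otherwise. Let $T,Z$ be standard normal and let $\zeta$ be a random sign, all independent. Suppose that we observe

$$\text{Model 1: } T+Z,\qquad \text{Model 2: } T+\zeta+Z,\qquad \text{Model 3: } T \bmod a.$$

The posterior of $T$ is normal in Model 1. In Model 2 it is a mixture, because of one influential coefficient $\zeta$, and revealing $\zeta$ restores normality. In Model 3 it is the discrete Gaussian $\Gamma_{a,T}$, where

$$\Gamma_{a,t}(\{x\})\propto e^{-x^2/2},\qquad x\in t+a\mathbb Z.$$

Model 3 looks unrelated to linear regression. However, Models 1 and 3 both observe a Gaussian vector modulo a closed subgroup. We prove that an infinite-dimensional form of this property holds for all designs. We also prove that (1.1) can approximate Model 3 arbitrarily well.

### 1.1 Main contributions

- Theorem 3.1 gives the form of every limit of $\pi$, at arbitrary bounded SNR and for arbitrary $n$ and $p$.
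- Theorem 3.2 gives necessary and sufficient conditions for normality. In particular, marginal CLTs for the Bayes estimator and its error imply the posterior CLT.
- Theorem 3.3 shows that discrete Gaussian posteriors occur. The cause is not an influential coefficient, a critical noise level or misspecification.
- Theorem 4.1 deduces posterior normality from a comparison of mean squared errors. Under a correctly specified prior, Corollary 4.2 uses it to remove the high-temperature, eigenvector, homogeneity and symmetry assumptions of [14].

### 1.2 Notation

Limits are taken as $p\to\infty$, and $n,X,q$ depend on $p$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the $L^2$ norm of a random variable. We write $d_{BL}$ for the bounded-Lipschitz distance and $\kappa_4$ for the fourth cumulant. Constants in $\lesssim$ do not depend on the dimensions.

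The posterior mean and variance of $T$ are $\delta$ and $V$. The operator $\mathbb E_i$ integrates out $\beta_i$ with the noise and the other coefficients held fixed. The influence of $\beta_i$ on $F$ is $\mathrm{Inf}_iF=\|F-\mathbb E_iF\|^2$.

## 2. Setup and preliminary results

**Assumption 2.1** (in force throughout). The prior $\mu$ has mean $0$, variance $1$ and support in $[-b,b]$. The pair $(X,q)$ is deterministic, with $\|X\|\le1$ and $\|q\|\le1$.

Since $\sigma>0$ is arbitrary, this covers every nondegenerate compactly supported prior and every bounded SNR.

### 2.1 Influential coefficients and critical noise levels

Couple all noise levels by $y_\sigma=X\beta+Z_{\sigma^2}$, where $Z$ is a Brownian motion in $\mathbb R^n$. Put $\varphi_\sigma(t)=\mathbb E[e^{itT}\mid y_\sigma]$.

**Definition 2.1.** The sequence $(X,q)$ is *diffuse* if $\|q\|_\infty\to0$ and $\max_i\mathrm{Inf}_i\,\varphi_\sigma(t)\to0$ for all $t$ and a dense set of $\sigma$. A level $\sigma$ is *noncritical* if

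$$\lim_{\sigma'\downarrow\sigma}\limsup_p\|\varphi_\sigma(t)-\varphi_{\sigma'}(t)\|=0\quad\text{for all }t.$$

The first condition excludes Model 2. The second excludes a first-order phase transition located exactly at $\sigma$. The next result shows that both can always be arranged. Note that revealing $\beta_I$ and subtracting its contribution leaves a model of the form (1.1).

**Proposition 2.1.**

(a) Every subsequence has a further subsequence along which all but countably many $\sigma$ are noncritical.

(b) Let $k_p\to\infty$ arbitrarily slowly, and let $I_0\subset[p]$. There are sets $I\supset I_0$ with $|I\setminus I_0|\le k_p$ such that the model with $\beta_I$ revealed is diffuse.

(c) Suppose $q$ and $X^\top X$ are invariant under a permutation group whose smallest orbit has diverging size. Then the sequence is diffuse along the subsequence in (a).

### 2.2 Gaussian quotients

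Let $G$ be an isonormal Gaussian process on a Hilbert space $\mathbb H$. The Cameron–Martin shift $\tau_h$ acts on functions of $G$ by replacing each $G(k)$ with $G(k)+\langle h,k\rangle$. It is continuous in probability in $h$, and satisfies $\mathbb E[\tau_hF]=\mathbb E[Fe^{G(h)-\|h\|^2/2}]$; see [10, Chapter 14].

**Definition 2.2.** A *Gaussian quotient* is a complete sub-σ-field $\mathcal B$ of $\sigma(G)$ that is invariant under every $\tau_h$.

**Example 2.1.** For $\mathbb H=\mathbb R^k$, the Gaussian quotients are exactly the σ-fields generated by $G\bmod\Lambda$, with $\Lambda$ a closed subgroup. Indeed, mollifying the bounded $\mathcal B$-measurable functions gives a translation-invariant family of continuous functions that generates $\mathcal B$. This family separates two points unless they differ by a common period. Subspaces $\Lambda$ give normal posteriors, and lattices give discrete Gaussians.

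## 3. Main results: limiting distributions for arbitrary designs

### 3.1 The form of the limit

**Theorem 3.1.** *Suppose the sequence is diffuse and $\sigma$ is noncritical. Then every subsequential limit in distribution of $(T,\pi)$ has the form*

$$\big(G(e),\ \mathrm{Law}(G(e)\mid\mathcal B)\big)$$

*for some Gaussian quotient $\mathcal B$ and some $e\in\mathbb H$.*

Here $\pi$ is a random probability measure, with the weak topology. The content of the theorem is the invariance of $\mathcal B$. The prior may be discrete, so the finite model has no shifts of $\beta$ at all. Moreover, $G$ includes limits of nonlinear statistics of $(\beta,\varepsilon)$, and $\mathcal B$ is invariant in those directions as well.

**Theorem 3.2.** *Under the conditions of Theorem 3.1,*

$$12\operatorname{Var}(V)=3\kappa_4(T-\delta)+\kappa_4(\delta)+o(1),\tag{3.1}$$

*and the following are equivalent.*

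(a) $\mathbb E\,d_{BL}(\pi,\mathrm N(\delta,V))\to0$.

(b) $\operatorname{Var}(V)\to0$.

(c) $\mathbb E[(T-\delta)^3\mid y]\to0$ *in probability.*

(d) $\kappa_4(\delta)\to0$ *and* $\kappa_4(T-\delta)\to0$.

Thus a single variance decides whether the whole posterior is asymptotically normal. Normal limits with a random variance are impossible. So are non-normal limits that are almost surely symmetric about their mean.

### 3.2 Discrete Gaussian posteriors

**Theorem 3.3.** *Let $\mu$ be uniform on $\{-1,1\}$, and fix $a,\epsilon>0$. There are $\sigma_0>0$ and a diffuse sequence $(X,q)$, indexed by an unbounded set of $p$, such that*

$$\limsup_p\ \mathbb E\,d_{BL}(\pi,\Gamma_{a,T})\le\epsilon\qquad\text{for every }\sigma\in(0,\sigma_0].$$

*Here $\|q\|=1$, the ratio $p/n$ is constant, and the rows and columns of $X$ have boundedly many nonzero entries.*

For fixed $a$, the laws $\Gamma_{a,t}$ stay a positive distance from all normal laws. For small $\epsilon$, the Bernstein–von Mises theorem therefore fails throughout $(0,\sigma_0]$. Most of the posterior mass lies in a union of short intervals of small total length. A credible interval of high nominal level must bridge the gaps between them, and can be longer than this union by an arbitrarily large factor.

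## 4. Application: Bernstein–von Mises theorems at any temperature

We now give a sufficient condition involving only risks. Define the degree-$D$ risk, as in [21], and an oracle Bayes risk:

$$R^{\rm poly}(\sigma,D)=\min_{\deg P\le D}\mathbb E\,(T-P(y_\sigma))^2,\qquad R(\sigma,k)=\min_{|I|\le k}\mathbb E\operatorname{Var}(T\mid y_\sigma,\beta_I).$$

**Theorem 4.1.** *Fix $\sigma>0$. Suppose that for every $\epsilon>0$ there are $D$ and $\sigma'\in(0,\sigma)$ with*

$$\limsup_p\,[R^{\rm poly}(\sigma,D)-R(\sigma',k)]\le\epsilon\quad\text{for every fixed }k.\tag{4.1}$$

*Then $\mathbb E\,d_{BL}(\pi,\mathrm N(\delta,\mathbb EV))\to0$.*

Condition (4.1) asks polynomials to match an oracle who has slightly less noise and knows finitely many coefficients. Neither condition of Definition 2.1 is assumed.

To apply the theorem, we adopt the notation of [14]. Write $X^\top X/\sigma^2=\mathrm{Diag}(d)-A$, where $A$ has zero diagonal, and set

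$$c=X^\top y/\sigma^2,\qquad \alpha_p=\max_i\sum_jA_{ij}^2,\qquad \psi_i(\theta)=\log\int e^{\theta x-d_ix^2/2}\mu(dx).$$

For an independent standard normal $Z$, define

$$\upsilon_i=\mathbb E\psi_i''(d_i\beta_i+\sqrt{d_i}Z),\qquad K=(\mathrm{Diag}(\upsilon)^{-1}-A)^{-1},\qquad v_i=(Kq)_i/\upsilon_i.$$

The number $\upsilon_i$ is the scalar Bayes risk at SNR $d_i$. It is bounded away from zero, and is at most the linear risk $1/(1+d_i)$. Hence $K^{-1}\succeq I$ at every temperature.

**Corollary 4.2.** *Fix any $\sigma>0$. If $\alpha_p\to0$ and $\|Kq\|_\infty\to0$, then*

$$\mathbb E\,d_{BL}\big(\pi,\mathrm N(\widehat T,q^\top Kq)\big)\to0,\qquad \widehat T=\sum_iv_i\big(\psi_i'(c_i)-\mathbb E\psi_i'(c_i)\big).$$

For $\|q\|=1$, the resulting normal intervals have their nominal posterior probability and average coverage in the limit. If $\upsilon_i\equiv\upsilon$ and $Aq=\lambda q$, the variance is $\upsilon/(1-\lambda\upsilon)$, as in [14]. The condition $\alpha_p\to0$ replaces their $\alpha_p=o(p^{-1/2})$. For the white noise design it allows $p=o(n)$ in place of $p=o(n^{2/3})$.

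## 5. Proof overview and technical challenges

Beyond high temperature we have no correlation bounds for the posterior, so we work under the product law of $(\beta,\varepsilon)$. At a noncritical level, $\varphi_\sigma(t)$ is close to a smoothed function of $y$, and hence to a polynomial in $(\beta,\varepsilon)$. It need not be close to a polynomial in $y$.

Polynomials with small influences become functions of a Gaussian process in the limit. This is essentially known: it combines the invariance principle [16] with the decomposition of Gaussian polynomials in [3, 9], which is treated with ultraproducts in [11]. We include a proof because we need compatibility with Wick products.

The main new step is Lemma A.3. It shows by deconvolution that derivatives of smoothed statistics, in all directions of the limit process, are again functions of the data. Summing Taylor series then gives translation invariance. The conclusion resembles Le Cam's almost-everywhere translation invariance of limit experiments [12]. Proposition 2.1(b) is an energy-increment argument in the spirit of the pinning lemma [15].

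The design in Theorem 3.3 is a coboundary matrix of a four-dimensional torus, and $T$ is a rescaled average flux. Error correction recovers this flux modulo one. The harder task is to show that the data reveal almost nothing else about it, and we do so by running the same error correction in Fourier space. The geometry and the cluster estimate come from toric and rotor codes [4, 24]. The use of dual decoding to prove ignorance comes from quantum cryptography [22].

The example was suggested by the Coulomb phase of lattice gauge theory [7] and by the discrete Gaussian windings of dimers [2]. Related inference problems for gauge fields and winding numbers appear in [8, 23].

## 6. Discussion

Posterior normality does not extend to all bounded designs, but the translation invariance behind it does. Our results assume a correctly specified prior, whereas [14] allows misspecification at high temperature. They also give no rates of convergence.

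We have not classified infinite-dimensional Gaussian quotients, nor shown that all of them arise from regression. It would be interesting to know whether every limit in Theorem 3.1 can be approximated by those of Example 2.1.

## References

1. J. Barbier, N. Macris, M. Dia, F. Krzakala. Mutual information and optimality of approximate message-passing in random linear estimation. *IEEE Trans. Inform. Theory* 66 (2020).
2. C. Boutillier, B. de Tilière. Loop statistics in the toroidal honeycomb dimer model. *Ann. Probab.* 37 (2009).
3. A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC* (2014).
4. E. Dennis, A. Kitaev, A. Landahl, J. Preskill. Topological quantum memory. *J. Math. Phys.* 43 (2002).
5. X. Fang, Y. Xie, Y.-K. Zhao. Central limit theorem for high temperature spin models via martingale embedding. arXiv:2511.06196.
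6. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20 (1992).
7. J. Fröhlich, T. Spencer. Massless phases and symmetry restoration in abelian gauge theories and spin systems. *Comm. Math. Phys.* 83 (1982).
8. C. Garban, T. Spencer. Continuous symmetry breaking along the Nishimori line. arXiv:2109.01617.
9. R. Herry, D. Malicet, G. Poly. Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749.
10. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press (1997).
11. C. Jones. Regularity lemma for Gaussian polynomials. arXiv:2610.16180.
12. L. Le Cam, G. L. Yang. *Asymptotics in Statistics*. Springer (2000).
13. S. Lee, N. Deb. Parametric mean-field empirical Bayes in high-dimensional linear regression. arXiv:2601.16842.
14. S. Lee, N. Deb, S. Mukherjee. CLT in high-dimensional Bayesian linear regression with low SNR. arXiv:2507.23285.
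15. A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19 (2008).
16. E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171 (2010).
17. S. Mukherjee, S. Sen. Variational inference in high-dimensional linear regression. *J. Mach. Learn. Res.* 23 (2022).
18. D. Nualart, G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* 33 (2005).
19. G. Peccati, C. Tudor. Gaussian limits for vector-valued multiple stochastic integrals. *Séminaire de Probabilités XXXVIII* (2005).
20. M. Sáenz, P. Sur. Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.
21. T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50 (2022).
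22. P. Shor, J. Preskill. Simple proof of security of the BB84 quantum key distribution protocol. *Phys. Rev. Lett.* 85 (2000).
23. V. Temkin, Z. Weinstein, R. Fan, D. Podolsky, E. Altman. Charge-informed quantum error correction. arXiv:2512.22119.
24. C. Vuillot, A. Ciani, B. Terhal. Homological quantum rotor codes: logical qubits from torsion. *Comm. Math. Phys.* 405 (2024).
25. D. Zimmermann. Logarithmic Sobolev inequalities for mollified compactly supported measures. *J. Funct. Anal.* 265 (2013).

## Appendix A. Proofs of the results in Sections 3 and 4

The lemmas stated here are proved in Appendix B. Proposition 2.1 is proved in Appendix C.

### A.1 Preliminaries

Let $\chi_0=1,\chi_1,\dots$ be the orthonormal polynomials of $\mu$. We use four known facts.

**(F1)** [16]. For polynomials of bounded degree in independent variables with law $\mu$ or $\mathrm N(0,1)$, the $L^r$ norms, $2\le r<\infty$, are equivalent with dimension-free constants. Suppose such polynomials in i.i.d. $z_i\sim\mu$ have bounded norms and vanishing maximal influence. Expand them in products of the $\chi_j(z_i)$ over distinct $i$. Then their limit laws do not change when the $\chi_j(z_i)$, $j\ge1$, are replaced by independent standard normals.

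**(F2)** [18, 19]. A vector of multiple Wiener integrals of fixed orders, with convergent covariance, is asymptotically normal if all nontrivial self-contractions of its kernels tend to zero.

**(F3)** [6]. Suppose nonnegative variables $Y_j$ are functions of independent inputs, and each input enters at most four of them. Then $\mathbb E\prod_jY_j\le\prod_j(\mathbb EY_j^4)^{1/4}$.

**(F4)** [25]. The law $\mu*\mathrm N(0,\sigma^2)$ satisfies a Poincaré inequality.

Write $y=X(\beta+\sigma\zeta)+\sigma(I-XX^\top)^{1/2}\zeta'$ with independent standard normal $\zeta,\zeta'$. Applying (F4) to each $\beta_i+\sigma\zeta_i$, and the Gaussian Poincaré inequality to $\zeta'$, gives

$$\operatorname{Var}H(y)+\sum_{i\le p}\mathrm{Inf}_iH(y)\lesssim\mathbb E\|\nabla H(y)\|^2.\tag{A.1}$$

### A.2 Notation and common lemmas

We first give the noise the same form as the coefficients. Couple each coordinate of $\varepsilon$ with a normalized sum of $N$ fresh variables of law $\mu$, independently of $\beta$. Let $z$ consist of $\beta$ and these $nN$ variables. By the CLT, if $N=N(p)\to\infty$ fast enough, there is a matrix $M$ with

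$$\|M\|^2\le1+\sigma^2,\qquad \mathbb E\|y-Mz\|^2\to0.\tag{A.2}$$

Its first $p$ columns form $X$, and the others have norm $\sigma/\sqrt N$.

For a set $S$ of coordinates of $z$, put $\mathbb E_S=\prod_{i\in S}\mathbb E_i$ and $\Delta_S=\prod_{i\in S}(1-\mathbb E_i)$. Write $F=\sum_SF_S$ for the Hoeffding decomposition. The *order* of $F$ is the largest $|S|$ with $F_S\ne0$. Define

$$Q\diamond R=\sum_{S\cap S'=\emptyset}Q_SR_{S'},\qquad \mathcal D_QF=\sum_S\mathbb E_S[Q_SF].$$

Since $\mathbb E_SR=\sum_{S'\cap S=\emptyset}R_{S'}$, we have

$$\mathbb E[(\mathcal D_QF)R]=\mathbb E[F\,(Q\diamond R)].\tag{A.3}$$

Also $\mathbb E_S[Q_SF]=\mathbb E_S[Q_S\Delta_SF]$. For $Q$ of order at most $k$, Cauchy–Schwarz therefore gives

$$\|\mathcal D_QF\|^2\le\|Q\|^2\sum_{|S|\le k}\|\Delta_SF\|^2.\tag{A.4}$$

Fix a free ultrafilter containing the subsequence under consideration, and take limits along it. The $L^2$-bounded sequences of random variables, modulo null sequences, form a Hilbert space $\mathcal L$. Let $\mathcal P\subset\mathcal L$ consist of the sequences of polynomials in $z$ with bounded degree and vanishing maximal influence over all coordinates of $z$. By (F1), $\mathcal P$ is closed under products, and also under $\diamond$. Let $\mathcal K$ be the closure of $\mathcal P$.

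Call $F\in\mathcal L$ *observable* if $\mathbb E\operatorname{Var}(F\mid y)\to0$. Observable elements form a closed subspace.

**Lemma A.1.** *There are an isonormal process $G$ on a Hilbert space $\mathbb H$ and a unitary identification $\mathcal K=L^2(\sigma(G))$ that carries limiting joint laws to joint laws. It has the following properties.*

(a) *Each element of $\mathcal P$ lies in a finite sum of Wiener chaoses. Centered linear forms in $\mathcal P$ lie in the first chaos.*

(b) *There is a dense subspace $\mathbb H'$ with $G(\mathbb H')\subset\mathcal P$ such that, for $h_1,\dots,h_j\in\mathbb H'$, the product $G(h_1)\diamond\cdots\diamond G(h_j)$ is the Wick product ${:}G(h_1)\cdots G(h_j){:}$.*

Let $\mathsf P_\lambda$ denote convolution with $\mathrm N(0,\lambda I_n)$.

**Lemma A.2.** *Let $f_0$ be bounded, and put $f=\mathsf P_\lambda f_0$, $\mathcal E=\mathsf P_\lambda(f_0^2)$ and $F=f(Mz)$. Let $f_S(x;w)$ be the sum of those terms in the Taylor series of $w\mapsto f(x+Mw)$ that involve exactly the coordinates in $S$. Then:*

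(a) $f^2\le\mathcal E$, *and* $|f(x+u)-f(x)|^2\le(e^{\|u\|^2/\lambda}-1)\,\mathcal E(x)$.

(b) $\sum_{|S|=k}\sup_{\|w\|_\infty\le2b}f_S(x;w)^2\le C^k\mathcal E(x)$.

(c) *The projection $F^{\le D}$ of $F$ on polynomials of degree at most $D$ satisfies $\|F-F^{\le D}\|^2\le\epsilon_D\,\mathbb E\mathcal E(Mz)$, where $\epsilon_D\to0$.*

*The constants depend only on $\mu$, $\lambda$ and a bound on $\|M\|$.*

**Lemma A.3.** *Let $F$ be as in Lemma A.2, with $\lambda$ fixed and $f_0$ bounded uniformly in $p$. Then $\mathcal D_QF$ is observable for every $Q\in\mathcal P$.*

### A.3 Proof of Theorem 3.1

Let $\mathcal S$ be the class of sequences $F=(\mathsf P_\lambda f_0)(y)$, where $\lambda>0$ is fixed, $f_0$ is uniformly bounded, and $\max_{i\le p}\mathrm{Inf}_if_0(y_{\sigma'})\to0$ for $\sigma'^2=\sigma^2+\lambda$.

By Lemma A.2(a), $\mathsf P_\lambda f_0$ is uniformly Lipschitz. Thus (A.2) lets us evaluate it at $Mz$ instead of $y$, and the noise coordinates have influence $O(1/N)$. The coefficients have vanishing influence by Jensen's inequality. Lemma A.2(c) now gives $\mathcal S\subset\mathcal K$.

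*Step 1: derivatives lie in $\mathcal K$.* Let $F\in\mathcal S$, and let $Q\in\mathcal P$ have order at most $k$. We have $\Delta_SF=\pm\int f_S(Mz;w-z)\,\mu^{S}(dw)$, so Lemma A.2(b) yields

$$\sum_{|S|\le k}\|\Delta_SF\|^2\le C^{k+1}.\tag{A.5}$$

For fixed $k$, this sum is comparable to $\sum_S(1+|S|)^k\|F_S\|^2$. Use (A.5) with $2k$ in place of $k$, together with Cauchy–Schwarz and (A.4). This gives $\mathcal D_QF^{\le D}\to\mathcal D_QF$ in $\mathcal L$ as $D\to\infty$. The identity $\Delta_i\mathcal D_Q=\mathcal D_{\mathbb E_iQ}\Delta_i$ and (A.4) show that $\mathcal D_Q$ preserves $\mathcal P$. Hence $\mathcal D_QF\in\mathcal K$.

*Step 2: translates are observable.* Fix $h\in\mathbb H'$ and put $Q_j=G(h)^{\diamond j}$. Its order is $O(j)$, and its squared norm in $\mathcal L$ is $j!\|h\|^{2j}$. By (A.4) and (A.5), the series

$$\widetilde F=\sum_{j\ge0}\mathcal D_{Q_j}F/j!$$

converges in $\mathcal K$. Its sum is observable by Lemma A.3. Let $R$ be a Wick monomial in $G(\mathbb H')$. By (A.3) and Lemma A.1(b),

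$$\mathbb E[\widetilde FR]=\sum_j\frac{\mathbb E[F\,{:}G(h)^jR{:}]}{j!}=\mathbb E\big[Fe^{G(h)-\|h\|^2/2}\tau_{-h}R\big]=\mathbb E[(\tau_hF)R].$$

These monomials span a dense subspace, so $\tau_hF=\widetilde F$.

*Step 3: identification.* Let $\mathcal B$ be generated by $\{\tau_hF:h\in\mathbb H',\,F\in\mathcal S\}$. It is invariant under $\mathbb H'$, and by continuity under $\mathbb H$. Since $\|q\|_\infty\to0$, we have $T=G(e)$ for some $e$.

Take $\sigma'>\sigma$ in the dense set of Definition 2.1. The real and imaginary parts of $\mathbb E[\varphi_{\sigma'}(t)\mid y]$ belong to $\mathcal S$. By noncriticality these conditional expectations converge to $\varphi_\sigma(t)$ as $\sigma'\downarrow\sigma$. So $\varphi_\sigma(t)$ lies in $\mathcal K$ and is $\mathcal B$-measurable.

By Step 2, every bounded Lipschitz function of finitely many generators of $\mathcal B$ is observable. It is therefore orthogonal to $e^{itT}-\varphi_\sigma(t)$. Hence $\varphi_\sigma(t)=\mathbb E[e^{itG(e)}\mid\mathcal B]$. The joint laws of $T$ and finitely many $\varphi_\sigma(t)$ determine the law of $(T,\pi)$, which completes the proof. ∎

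### A.4 Proof of Theorem 3.2

The variable $T$ is uniformly sub-Gaussian, so $(T,\pi)$ is tight and all the moments involved pass to the limit. It suffices to prove the exact statements in a Gaussian quotient. The case $e=0$ is trivial, and we rescale to $\|e\|=1$.

Let $\mathbb P_h$ have density $e^{G(h)-\|h\|^2/2}$. Invariance of $\mathcal B$ and the Cameron–Martin formula give

$$\mathbb E_h[F\mid\mathcal B]=\tau_{-h}\,\mathbb E[\tau_hF\mid\mathcal B].\tag{A.6}$$

Put $\Psi(h)=\log\mathbb E[e^{G(h)}\mid\mathcal B]$. It has an analytic convex version on each finite-dimensional subspace. Let $m_3$ be the third conditional cumulant of $T$. By (A.6),

$$\big(\partial_e\Psi(h)-\langle h,e\rangle,\ \partial_e^2\Psi(h),\ \partial_e^3\Psi(h)\big)=\tau_{-h}(\delta,V,m_3).\tag{A.7}$$

If $V$ is constant, then $\Psi(te)$ is quadratic in $t$. So (b) implies (a), and clearly (a) implies (c).

Assume (c) and fix $h$. By (A.7),

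$$\Psi(te+sh)=c_0(s)+tc_1(s)+t^2V(s)/2,\qquad V(s)=\tau_{-sh}V.$$

The Hessian determinant in $(t,s)$ is nonnegative. Its $t^2$ coefficient gives $V(s)V''(s)\ge2V'(s)^2$. Exponential tilts are mutually absolutely continuous, so $V(s)$ is either identically zero or everywhere positive. In the second case $1/V(s)$ is positive and concave on $\mathbb R$, hence constant. Thus $\tau_hV=V$ for all $h$. It follows that $V-\mathbb EV$ is orthogonal to every $e^{G(h)}$, which proves (b).

To prove (3.1), write $\Psi_t=\Psi(te)$. For a polynomial $\Phi$, (A.7) shows that $\mathbb E[e^{\Psi_t-t^2/2}\Phi(\Psi_t'-t,\Psi_t'')]$ does not depend on $t$. For the same reason, the derivative of the integrand has constant mean and constant finite $L^1$ norm. Fubini's theorem gives

$$\mathbb E\big[\delta\,\Phi(\delta,V)+(V-1)\,\partial_1\Phi(\delta,V)+m_3\,\partial_2\Phi(\delta,V)\big]=0.$$

Put $\bar V=\mathbb EV$ and $r=\mathbb E[\delta^2V]$, and note that $\mathbb E\delta^2=1-\bar V$. The choices $\Phi=\delta^3$ and $\Phi=\delta V$ give

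$$\mathbb E\delta^4=3(1-\bar V)-3r,\qquad \mathbb E[\delta m_3]=\bar V-\mathbb EV^2-r.$$

Substitute these into $3=\mathbb ET^4=\mathbb E\delta^4+6r+4\mathbb E[\delta m_3]+\mathbb E(T-\delta)^4$. We obtain $\mathbb E(T-\delta)^4=4\mathbb EV^2-\bar V+r$, and (3.1) follows.

In particular (d) implies (b). Conversely, under (a) and (b) the error $T-\delta$ is normal and independent of $\delta$. Additivity of cumulants then gives (d). ∎

### A.5 Proof of Theorem 3.3

Consider the cubical torus $\mathbb T=\mathbb Z_L^2\times\mathbb Z_{L'}^2$. Let $d_j$ be its coboundary matrix from $j$-cells to $(j+1)$-cells, so that $d_{j+1}d_j=0$ and $\|d_j\|\le4$.

For an integer function $u$ on oriented edges, let $\hat u$ minimize the $\ell^1$ norm among integer functions with the same boundary as $u$. Break ties lexicographically. Thus $\hat u$ depends only on the boundary $d_0^\top u$.

**Lemma A.4.** *There are absolute constants $C_0,C$ with the following property. Let $u$ be a function of at most $6|\mathbb T|$ independent inputs, each affecting only the sides of one face. Suppose that $\mathbb Ee^{C_0|u_e|}\le2$ and $\mathbb P(u_e\ne0)\le\eta$ for all edges $e$. Let $B$ be a real function on edges whose circulation around each face is within $\kappa$ of an integer. Then for some $c\in\mathbb C$ with $|c|=1$,*

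$$\|e^{2\pi i\langle B,u-\hat u\rangle}-c\|^2\le C|\mathbb T|\big(\kappa^2\eta^{3/4}+e^{-\min(L,L')/2}\big).$$

*Step 1: the design.* Fix a large even integer $m$. Put $L'=\lceil aL\sqrt m/2\rceil$ and let $L\to\infty$. Attach $m$ coefficients to each face $f$, and set

$$x_f=\tfrac12\sum_{l\le m}\beta_{f,l}\in\mathbb Z,\qquad X\beta=d_2x/(2\sqrt m).$$

Then $\|X\|\le1$, $p=6m|\mathbb T|$ and $n=4|\mathbb T|$. Each column has $4$ nonzero entries and each row has $6m$.

Let $\mathbf 1_{12}$ indicate the faces parallel to the first two axes. Define

$$\omega=\mathbf 1_{12}/L'^2,\qquad \omega^*=\mathbf 1_{12}/L^2,\qquad W=\langle\omega,x\rangle,\qquad T=a_LW,$$

where $a_L=2L'/(L\sqrt m)\to a$. This gives $\|q\|=1$. Translations of the torus preserve the model, so by Proposition 2.1(c) we may pass to a diffuse subsequence.

Among the faces counted by $\mathbf 1_{12}$, let $g$ indicate those whose last two coordinates are zero. Let $g^*$ indicate those whose first two coordinates are zero. Then

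$$d_2g^*=0,\qquad d_1^\top\omega=0,\qquad\langle g^*,\omega\rangle=1.\tag{A.8}$$

There are real functions $B$ on 3-cells and $B^*$ on edges with

$$d_2^\top B=\omega-g,\qquad d_1B^*=\omega^*-g^*.$$

The first exists because $\omega$ is the average of the translates of the plane $g$, and parallel planes differ by a boundary. The second is pulled back from $\mathbb Z_L^2$, where every function on faces with sum zero is a coboundary. In particular $W\equiv\langle B,d_2x\rangle\pmod1$.

*Step 2: the data nearly determine $W$ modulo one.* Let $[\cdot]$ denote coordinatewise rounding, and put $\{s\}=s-[s]$. We observe $[2\sqrt m\,y]=d_2x+u$, where $u=[2\sqrt m\,\sigma\varepsilon]$. Hence we also observe $d_3u$.

The 3-cells are the edges of the dual torus, on which $d_3$ is the boundary map. So $\hat u$ is observed, and so is

$$\langle B,[2\sqrt m\,y]-\hat u\rangle\equiv W+\langle B,u-\hat u\rangle\pmod 1.$$

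Apply Lemma A.4 on the dual torus with $\kappa=L'^{-2}$. The product $\kappa^2|\mathbb T|$ is bounded, and the hypotheses hold with $\eta\to0$ as $\sigma\to0$. The map $t\mapsto\Gamma_{a_L,t}$ is $a_L$-periodic, and is continuous uniformly in $L$. For fixed $m$ there are therefore statistics $\widetilde T(y)$ with

$$\lim_{\sigma\to0}\limsup_L\ \mathbb E\,d_{BL}(\Gamma_{a_L,\widetilde T},\Gamma_{a_L,T})=0.\tag{A.9}$$

*Step 3: an operator that raises $W$ by one.* Let $\rho_1$ and $\rho$ be the square roots of the probability mass functions of $x_f$ and $x$. For $|j|\le m/4$,

$$\frac{\rho_1(j+1)}{\rho_1(j)}=\sqrt{\frac{m/2-j}{m/2+j+1}}=1-\frac{2j}m+O\Big(\frac{m+j^2}{m^2}\Big),$$

and the remaining mass is exponentially small in $m$. With $\nabla$ denoting the forward difference, it follows that

$$\|\nabla\rho_1+(2j/m)\rho_1\|_{\ell^2}+\|\nabla^2\rho_1\|_{\ell^2}=O(1/m).\tag{A.10}$$

Put $\hat\rho(\theta)=\sum_x\rho(x)e^{-2\pi i\langle\theta,x\rangle}$. Under the density $|\hat\rho|^2$, the coordinates $\theta_f\in[-\frac12,\frac12)$ are i.i.d. By (A.10) and Parseval's identity, $\mathbb E\theta_f^4=O(m^{-2})$.

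Now let $u=[d_1^\top\theta]$. Each edge lies in six faces, so $|u_e|\le3$ and $\mathbb P(u_e\neq0)=O(m^{-2})$. The boundary $d_0^\top u=-d_0^\top\{d_1^\top\theta\}$ depends only on $d_1^\top\theta$ modulo one. Hence

$$\mathcal O(\theta)=\exp\Big(-2\pi i\big(\langle g^*,\theta\rangle+\langle B^*,\{d_1^\top\theta\}+\hat u\rangle\big)\Big)$$

is periodic in $\theta$ and defines a unitary Fourier multiplier. By (A.8),

$$\mathcal O(\theta+d_2^\top\lambda+t\omega)=e^{-2\pi it}\mathcal O(\theta)\quad\text{for all real }\lambda,t.$$

A function is supported on $\{d_2x=s,\ W=w\}$ exactly when these translations multiply its transform by $e^{-2\pi i(\langle\lambda,s\rangle+tw)}$. So $\mathcal O$ maps such functions isometrically to functions supported on $\{d_2x=s,\ W=w+1\}$. Consequently, the law of $(d_2x,W)$ under $|\mathcal O\rho|^2$ is the prior law of $(d_2x,W+1)$.

We also have $\mathcal O=e^{-2\pi i\langle\omega^*,\theta\rangle}e^{2\pi i\langle B^*,u-\hat u\rangle}$. Apply Lemma A.4 with $\kappa=L^{-2}$, for which $\kappa^2|\mathbb T|\to a^2m/4$. For large $m$ and $L$, this gives

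$$\|\mathcal O\hat\rho-c\,e^{-2\pi i\langle\omega^*,\theta\rangle}\hat\rho\|^2\le Ca^2m^{-1/2}.\tag{A.11}$$

*Step 4: comparison with an exponential tilt.* Let $\tilde\rho$ be the square root of the law of $x$ tilted by $e^{a_LT}$. On each face counted by $\mathbf 1_{12}$, its factor is $\rho_1+\kappa(2j/m)\rho_1+O_m(\kappa^2)$. The inverse transform of $e^{-2\pi i\kappa\theta_f}\hat\rho_1$ is $\rho_1-\kappa\nabla\rho_1+O(\kappa/m+\kappa^2)$.

Both are real unit vectors. By (A.10), their inner product is at least $1-C\kappa^2/m^2$ for large $L$. The product over the $|\mathbb T|$ faces is at least $1-Ca^2/m$. Together with (A.11), this gives $\|\mathcal O\rho-c\tilde\rho\|\le Cam^{-1/4}$.

Let $P(s,t)=\mathbb P(d_2x=s,T=t)$. Since $\mathbb Ee^{a_LT}\to e^{a^2/2}$, we obtain for large $L$

$$\sum_{s,t}\big|P(s,t-a_L)-e^{a_Lt-a_L^2/2}P(s,t)\big|\le Cam^{-1/4}.\tag{A.12}$$

*Step 5: conclusion.* For each $s$, the variable $t$ ranges over a single coset of $a_L\mathbb Z$. Put $r(s,t)=e^{t^2/2}P(s,t)$. The left side of (A.12) equals

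$$\sum_{s,t}e^{-(t-a_L)^2/2}\,|r(s,t-a_L)-r(s,t)|.$$

Let $r(s)$ be the value of $r(s,\cdot)$ at a point of the coset nearest zero. Telescoping gives, for fixed $R$,

$$\sum_s\sum_{|t|\le R}|P(s,t)-r(s)e^{-t^2/2}|\le C_{a,R}\,m^{-1/4}.$$

Both $T$ and the laws $\Gamma_{a_L,t}$ have uniformly small tails. Choosing first $R$ and then $m$ large, we get

$$\limsup_L\ \mathbb E\,d_{BL}\big(\mathrm{Law}(T\mid d_2x),\Gamma_{a_L,T}\big)\le\epsilon/2.$$

Finally, $\pi=\mathbb E[\mathrm{Law}(T\mid d_2x)\mid y]$. By convexity, $\mathbb E\,d_{BL}(\pi,\Gamma_{a_L,T})$ exceeds the last expectation by at most twice the expectation in (A.9). Choose $\sigma_0$ accordingly and use $a_L\to a$. ∎

### A.6 Proof of Theorem 4.1

*Step 1: a bound in a Gaussian quotient.* Let $\mathbb H_0$ be the closed subspace of those $h$ for which $G(h)$ is $\mathcal B$-measurable. We claim that any $\mathcal B$-measurable $P$ in a finite sum of chaoses is a function of $G(\mathbb H_0)$.

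Let $f$ be its top kernel, of order $k$. Up to an additive constant, $\prod_{j<k}(\tau_{h_j}-1)P$ equals $k!\,G(\langle f,h_1\otimes\cdots\otimes h_{k-1}\rangle)$. This variable is $\mathcal B$-measurable for all $h_j$, so by symmetry $f\in\mathbb H_0^{\otimes k}$. Subtracting the top term and inducting proves the claim.

Let $e_0$ be the component of $e$ orthogonal to $\mathbb H_0$. The claim gives $\|T-P\|^2\ge\|e_0\|^2$, and hence

$$\gamma:=\|\mathbb E[G(e_0)\mid\mathcal B]\|^2=\|e_0\|^2-\mathbb EV\le\|T-P\|^2-\mathbb EV.\tag{A.13}$$

Put $Y_t=\mathbb E[e^{tG(e_0)-t^2\|e_0\|^2/2}\mid\mathcal B]$. By (A.6), $Y_t'=Y_t\,\tau_{-te_0}\mathbb E[G(e_0)\mid\mathcal B]$. Therefore $\mathbb E|Y_t'|\le\sqrt\gamma$ and $\mathbb E|Y_t-1|\le|t|\sqrt\gamma$.

Convergence of moment generating functions implies weak convergence. A subsequence argument thus gives a universal nondecreasing function $\Omega$, with $\Omega(0+)=0$, such that

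$$\mathbb E\,d_{BL}(\pi,\mathrm N(\delta,\mathbb EV))\le\Omega(\gamma).\tag{A.14}$$

*Step 2: transfer to the regression.* Fix $\epsilon$ and an arbitrary subsequence. Take $D,\sigma'$ from (4.1). Choose $k_p\to\infty$ so slowly that (4.1) holds with $k=2k_p$.

Let $P$ attain $R^{\rm poly}(\sigma,D)$. Its total influence is at most $D$. Let $I_0$ consist of its $k_p$ most influential coefficients, and take $I$ from Proposition 2.1(b). In the model with $\beta_I$ revealed, the polynomial $\mathbb E_IP$ has vanishing influences and no larger risk. Along a further subsequence, choose $\sigma''\in(\sigma',\sigma)$ noncritical for this model.

Run the proof of Theorem 3.1 at level $\sigma''$. Set $P''=\mathsf P_{\sigma^2-\sigma''^2}\mathbb E_IP$, whose risk at this level is again no larger. Clipping $\mathbb E_IP$ does not increase influences. So by (F1), $P''$ is a limit of elements of $\mathcal S$, and is $\mathcal B$-measurable.

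For $N$ large enough, $P''(Mz)$ represents the same element of $\mathcal L$. Its noise influences are $O(D/N)$ by symmetry, so it belongs to $\mathcal P$. Hence (A.13) and (A.14) apply with $\gamma\le\epsilon$.

Let $\pi'',\delta'',V''$ refer to the posterior of $T$ given $(y_{\sigma''},\beta_I)$. Then $\pi=\mathbb E[\pi''\mid y]$, and

$$\|\delta-\delta''\|^2=\mathbb EV-\mathbb EV''\le\epsilon+o(1).$$

By convexity, the limit of $\mathbb E\,d_{BL}(\pi,\mathrm N(\delta,\mathbb EV))$ along the ultrafilter is at most $\Omega(\epsilon)+2\sqrt\epsilon$. Both $\epsilon$ and the subsequence were arbitrary. ∎

### A.7 Proof of Corollary 4.2

Put $\ell=c+A\beta$, so that $\ell_i=d_i\beta_i+(X^\top\varepsilon)_i/\sigma$ and $\mathbb E[\beta_i\mid y,\beta_{-i}]=\psi_i'(\ell_i)$. Since $q=v-AKq$, we have $T=\sum_iv_i\psi_i'(c_i)+\xi+\mathcal R$, where

$$\xi=\sum_iv_i(\beta_i-\psi_i'(\ell_i)),\qquad \mathcal R=\sum_iv_i\big[\psi_i'(\ell_i)-\psi_i'(c_i)-\upsilon_i(A\beta)_i\big].$$

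We bound $\operatorname{Var}\mathcal R$ using the Gaussian Poincaré inequality in $\varepsilon$ and the Efron–Stein inequality in $\beta$. Note that $\|v\|\lesssim1$, that the derivatives of $\psi_i$ are bounded, and that $\mathbb E(A\beta)_i^2\le\alpha_p$. These facts give $\mathbb E\|\nabla_\varepsilon\mathcal R\|^2\lesssim\alpha_p$.

Resampling $\beta_j$ leaves $\ell_i$ unchanged for $i\neq j$. It therefore changes $\mathcal R$ by at most a constant times

$$|v_j(A\beta)_j|+\sum_i|v_i|A_{ij}^2+\Big|\sum_iA_{ij}v_i(\psi_i''(c_i)-\upsilon_i)\Big|.$$

The mean squares of the first two terms sum over $j$ to $O(\alpha_p)$. In the third term, replacing $c_i$ by $\ell_i$ costs $O(\|A\|^2\alpha_p)$ in total. The resulting sum is centered, and the same two inequalities bound its variance by $C\sum_iA_{ij}^2v_i^2$. Hence $\|T-\widehat T-\xi\|^2\lesssim\alpha_p$.

Now $\mathbb E[\xi\mid y]=0$ and $\mathbb E[\xi\beta_j]=v_j\upsilon_j$. It follows that $\|\delta-\widehat T\|\to0$ and

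$$\mathbb EV=\mathbb E\xi^2+o(1)=\mathbb E[\xi T]+o(1)=q^\top Kq+o(1).$$

It remains to verify (4.1). The $c_i$ are uniformly sub-Gaussian, and the $\psi_i''$ are uniformly bounded and Lipschitz. Polynomials are dense in Gaussian-weighted uniform norm. So polynomials of a common degree approximate every $\psi_i''(c_i)$ in $L^2$ to any given accuracy. Integrating them and using (A.1) approximates $\widehat T$. Thus $R^{\rm poly}(\sigma,D)\le q^\top Kq+\epsilon/2+o(1)$ for some $D$.

The terms of $\xi$ with $i\notin I$ have mean zero given $(y,\beta_I)$. The sum of the other terms has variance $O(\|v_I\|^2)$. Applying the decomposition of $T$ at level $\sigma'$ gives

$$R(\sigma',k)\ge q^\top K_{\sigma'}q-C\max_{|I|\le k}\|(K_{\sigma'}q)_I\|^2-o(1).$$

Finally, $\|K_{\sigma'}-K\|\to0$ as $\sigma'\uparrow\sigma$, uniformly in $p$, and $\|Kq\|_\infty\to0$. This proves (4.1). ∎

## Appendix B. Proofs of the main lemmas

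### B.1 Proof of Lemma A.1

For $u=(i,j)$ with $1\le j\le J$, write $\chi_u=\chi_j(z_i)$. Let $\mathcal P_{k,J}$ consist of the elements of $\mathcal P$ of the form

$$\sum a(u_1,\dots,u_k)\chi_{u_1}\cdots\chi_{u_k},$$

where the kernel $a$ is symmetric and vanishes when two arguments share a coordinate $i$. This is a closed subspace of $\mathcal L$.

Call such an element *primitive of weight $k$* if, for $0<r<k$, the matrix obtained by grouping the first $r$ arguments of $a$ has operator norm tending to zero. The $r$-th self-contraction is bounded by this operator norm times the Euclidean norm of $a$. By (F1) and (F2), primitives are therefore jointly normal in the limit.

Let $\mathbb H'$ be their span and $\mathbb H$ its closure. Send each polynomial in primitives to the same polynomial in the corresponding values of $G$. This map is an isometry, by the moment bounds in (F1). It extends to a unitary map from a closed subspace of $\mathcal K$ onto $L^2(\sigma(G))$, and the extension preserves joint laws.

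Let $\mathcal W_k$ be the closed span of products of primitives of total weight at most $k$. Let $\mathcal K_k$ be the closure of the elements of $\mathcal P$ of order at most $k$. Clearly $\mathcal W_k\subset\mathcal K_k$. We prove equality by induction on $k$.

Take $P\in\mathcal P_{r,J}$ and $P'\in\mathcal P_{k-r,J}$ with $0<r<k$. By induction they lie in $\mathcal W_r$ and $\mathcal W_{k-r}$. By Gaussian hypercontractivity, the product of their images is an $L^2$ limit of polynomials of weight at most $k$. Preservation of joint laws and uniform integrability then give $PP'\in\mathcal W_k$. Since $PP'-P\diamond P'$ has order less than $k$, also $P\diamond P'\in\mathcal W_k$.

It thus suffices to show that any $Q\in\mathcal P_{k,J}$ orthogonal to all such $P\diamond P'$ is primitive. Suppose not. Then some grouping of its kernel $a$ has a singular value $s$ bounded away from zero, with unit singular vectors $a',a''$.

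These vectors are symmetric and vanish on the same diagonals as $a$. They satisfy $\|a'(u,\cdot)\|\le\|a(u,\cdot)\|/s$, and likewise for $a''$. So they define elements $P,P'$ with vanishing influences. But then $\mathbb E[Q\,(P\diamond P')]=k!\,s$, a contradiction. Hence $\mathcal W_k=\mathcal K_k$, which gives the identification and part (a).

For (b), take primitives of total weight $k$. Their $\diamond$-product is the component of their ordinary product orthogonal to $\mathcal K_{k-1}$. Their Wick product differs from the ordinary product by terms of smaller weight. It is also orthogonal to $\mathcal W_{k-1}$, because primitives of different weights are orthogonal. The two products therefore agree, and (b) follows by multilinearity. ∎

### B.2 Proof of Lemma A.2

The function $f$ is entire. Parseval's identity for Hermite polynomials gives

$$\mathcal E(x)=\sum_{r\ge0}\frac{\lambda^r}{r!}\|\nabla^rf(x)\|_{\rm HS}^2.$$

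Part (a) follows from Taylor's formula and Cauchy–Schwarz.

Write $f(x+Mw)=\sum_\alpha c_\alpha(x)w^\alpha$, and fix $0<\lambda_0\le\lambda/\|M\|^2$. The last display implies

$$\sum_\alpha\alpha!\,\lambda_0^{|\alpha|}c_\alpha(x)^2\le\mathcal E(x).\tag{B.1}$$

By Cauchy–Schwarz, $f_S(x;w)^2$ is at most $e^{4b^2|S|/\lambda_0}$ times the part of (B.1) with $\operatorname{supp}\alpha=S$. This proves (b).

Part (b) with $k=1$ bounds the total influence of $F$ by $C\,\mathbb E\mathcal E(Mz)$. So the components of order above $k$ have squared norm at most $C\,\mathbb E\mathcal E(Mz)/k$.

Next, let $z^{(i)}$ be $z$ with its $i$-th coordinate resampled. Expand $F$ in $z_i$ to degree $J$ about the resampled value. The squared remainder is at most

$$\Big(\sum_{r>J}\frac{(4b^2/\lambda_0)^r}{r!}\Big)\sum_{r>J}r!\,\lambda_0^r\,c_{re_i}(Mz^{(i)})^2.$$

Take expectations and sum over $i$, using (B.1) and the fact that $z^{(i)}$ has the law of $z$. The components with degree above $J$ in some coordinate thus have squared norm $o_J(1)\,\mathbb E\mathcal E(Mz)$. All remaining components have degree at most $kJ$, which proves (c). ∎

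### B.3 Proof of Lemma A.3

Constant $Q$ is immediate. By linearity we may otherwise take $Q=\sum_{|S|=k}a_S\chi_S(z_S)$, where each $\chi_S$ is a product of nonconstant $\chi_j$, one for each coordinate in $S$. Here $\sum_Sa_S^2\le1$ and $\iota:=\max_i\sum_{S\ni i}a_S^2\to0$. Put

$$y_S=Mz-M_Sz_S,\qquad g_S(x)=\int f(x+M_Sw)\chi_S(w)\,\mu^S(dw),$$

so that $\mathcal D_QF=\sum_Sa_Sg_S(y_S)$. The difficulty is that $y_S$ is not observed. Fix $\eta>0$.

*Step 1: a summable envelope.* Define $g_S^1$ in the same way as $g_S$, using $f^1=\mathsf P_{\lambda/2}f_0$ in place of $f$. Then $g_S=\mathsf P_{\lambda/2}g_S^1$. Put $\mathcal E_S=\mathsf P_{\lambda/2}((g_S^1)^2)$ and $\nu_S=\mathbb E\mathcal E_S(y_S)$.

Since $\chi_S$ is centered in each variable,

$$g_S^1(x-M_Sz_S)=\int f^1_S(x;w-z)\chi_S(w)\,\mu^S(dw).$$

Lemma A.2(b) therefore gives $\sum_S\nu_S\lesssim1$. We may discard the sets with $\nu_S=0$.

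*Step 2: Lipschitz approximation.* Apply Lemma A.2(c) to $g_S$, with the columns in $S$ deleted from $M$. Together with (F1), it shows that the variables $g_S(y_S)^2/\nu_S$ are uniformly integrable. So for some $C_1=C_1(\eta)$, clipping $g_S$ at $\pm C_1\sqrt{\nu_S}$ changes $g_S(y_S)$ by at most $\eta\sqrt{\nu_S}$ in $L^2$.

By Lemma A.2(a), the clipped function is $O(\sqrt{C_2\nu_S})$-Lipschitz on the set $\{\mathcal E_S\le C_2\nu_S\}$. Extend it from this set to a function $\bar g_S$ on $\mathbb R^n$ with the same bound and Lipschitz constant. By Markov's inequality, $y_S$ misses the set with probability at most $1/C_2$. Choosing $C_2$ large gives

$$\|g_S(y_S)-\bar g_S(y_S)\|\le2\eta\sqrt{\nu_S}.$$

*Step 3: deconvolution.* Let $\Pi$ be the projection on the span of the columns of $M_S$. Then $\mathbb E\|\Pi y_S\|^2\le k\|M\|^2$. Multiply $\bar g_S$ by a Lipschitz cutoff in $\Pi x$ of large radius. Then convolve along the range of $\Pi$ with a Gaussian of small variance $s$.

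The result $\tilde g_S$ satisfies $\|g_S(y_S)-\tilde g_S(y_S)\|\le3\eta\sqrt{\nu_S}$. On every translate of the range of $\Pi$, its Fourier transform is bounded by $C_\eta\sqrt{\nu_S}\,e^{-s\|\xi\|^2/2}$. The radius and $s$ do not depend on $S$ or $p$.

Let $\mathsf Cg(x)=\int g(x+M_Sw)\,\mu^S(dw)$. This convolution has Fourier multiplier $\phi(\xi)=\prod_{i\in S}\hat\mu(\langle\xi,M_i\rangle)$. Let $\mathsf C^*$ be the reflected convolution, and define

$$H_S=\mathsf C^*\sum_{j<J}(1-\mathsf C\mathsf C^*)^j\tilde g_S.$$

Then $\tilde g_S-\mathsf CH_S=(1-\mathsf C\mathsf C^*)^J\tilde g_S$. Its supremum norm is at most

$$C_\eta\sqrt{\nu_S}\int(1-|\phi(\xi)|^2)^Je^{-s\|\xi\|^2/2}\,d\xi.$$

The function $\phi$ is analytic with $\phi(0)=1$, so it is nonzero almost everywhere. The integral therefore decreases to zero as $J\to\infty$. By Dini's theorem, this convergence is uniform over bounded $k$-tuples of columns in dimension at most $k$.

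Fix $J$ large, and note that $\mathsf CH_S(y_S)=\mathbb E_SH_S(Mz)$. We obtain

$$\mathrm{Lip}(H_S)\le C_\eta\sqrt{\nu_S},\qquad\|g_S(y_S)-\mathbb E_SH_S(Mz)\|\le4\eta\sqrt{\nu_S}.$$

Since $\sum_S|a_S|\sqrt{\nu_S}\lesssim1$, the sum $\sum_Sa_S\mathbb E_SH_S(Mz)$ is within $O(\eta)$ of $\mathcal D_QF$.

*Step 4: removing the averages.* By (A.2) and the smallness of the noise columns, we may replace $\mathbb E_SH_S(Mz)$ by $\mathbb E_{S\cap[p]}H_S(y)$ at a total cost of $o(1)$.

Let $H_{S,R}$ be the Hoeffding components of $H_S(y)$ in $\beta$, conditionally on $\varepsilon$. Orthogonality, Cauchy–Schwarz and (A.1) give

$$\begin{aligned}\Big\|\sum_Sa_S(1-\mathbb E_{S\cap[p]})H_S(y)\Big\|^2&=\sum_R\Big\|\sum_{S:\,S\cap R\ne\emptyset}a_SH_{S,R}\Big\|^2\\&\le\iota\sum_S\sum_R|R|\,\|H_{S,R}\|^2\le C_\eta\,\iota\sum_S\nu_S\to0.\end{aligned}$$

Thus $\mathcal D_QF$ is within $O(\eta)$ of the statistic $\sum_Sa_SH_S(y)$. Let $\eta\to0$. ∎

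### B.4 Proof of Lemma A.4

Resample one input to obtain $u'$. Form the graph whose edges are the four sides of the affected face, together with the supports of $u,u',\hat u,\hat u'$.

Its components are vertex-disjoint, so $u$ and $\hat u$ have the same boundary on each component. By minimality, $\hat u$ has no larger $\ell^1$ norm than $u$ on each component. The same holds for $u'$ and $\hat u'$. On a component where $u=u'$ we also have $\hat u=\hat u'$. Otherwise, exchanging their restrictions would improve one of the two minimizers.

Let $\mathcal C$ be the component containing the affected face, and put $s=\sum_{e\in\mathcal C}(|u_e|+|u_e'|)$. We have shown that $|\mathcal C|\le2s+4$. We have also shown that $(u-\hat u)-(u'-\hat u')$ is a cycle of $\ell^1$ norm at most $2s$.

For a fixed set $\mathcal C'$ of $j$ edges, (F3) and Cauchy–Schwarz give

$$\mathbb E\exp\Big(\frac{C_0}8\sum_{e\in\mathcal C'}(|u_e|+|u_e'|)\Big)\le2^{j/4}.$$

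At most $C_1^j$ connected sets of $j$ edges contain a given edge, where $C_1$ is absolute. For $C_0$ large enough, a union bound yields

$$\mathbb P(s\ge t)\le\sum_j(2C_1)^j\exp\Big(-\frac{C_0}8\max\Big\{t,\frac{j-4}2\Big\}\Big)\le Ce^{-t}.$$

If $2s<\min(L,L')$, the cycle is a sum of contractible loops of total length at most $2s$. It then bounds at most $4s^2$ faces, counted with multiplicity. So its pairing with $B$ is within $4\kappa s^2$ of an integer.

The cycle vanishes unless $u\ne u'$, an event of probability at most $8\eta$. By Hölder's inequality, $\mathbb E[s^4;u\ne u']\le C\eta^{3/4}$. The Efron–Stein inequality now bounds the variance of $Y=e^{2\pi i\langle B,u-\hat u\rangle}$ by the stated quantity. Finally,

$$\min_{|c|=1}\|Y-c\|^2=2(1-|\mathbb EY|)\le2\operatorname{Var}Y.\qquad∎$$

## Appendix C. Proof of Proposition 2.1

Since $\|\varphi_\sigma(t)-\varphi_\sigma(t')\|\le|t-t'|$, it suffices to consider rational $t$.

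(a) For $\sigma<\sigma'$, the martingale property gives

$$\|\varphi_\sigma(t)-\varphi_{\sigma'}(t)\|^2=\|\varphi_\sigma(t)\|^2-\|\varphi_{\sigma'}(t)\|^2.$$

By Helly's theorem, the monotone functions $\sigma\mapsto\|\varphi_\sigma(t)\|^2$ converge along a subsequence, for all rational $t$. Every common continuity point of the limits is noncritical.

(b) First add to $I_0$ the indices of the $\lfloor k_p/2\rfloor$ largest $|q_i|$. Enumerate the rational pairs $(\sigma_j,t_j)$, $j\ge1$, and put

$$\mathcal J(I)=\sum_j2^{-j}\|\mathbb E[e^{it_jT}\mid y_{\sigma_j},\beta_I]\|^2\in[0,1].$$

Add indices one at a time for as long as some index raises $\mathcal J$ by more than $2/k_p$. This takes at most $k_p/2$ steps.

In the resulting model, revealing one more coefficient $\beta_i$ changes $\varphi_{\sigma_j}(t_j)$ by $o(1)$ in $L^2$, uniformly in $i$. The new conditional expectation is $e^{it_jq_i\beta_i}$ times a variable that does not depend on $\beta_i$. Since $\max_{i\notin I}|q_i|\to0$, the influences vanish.

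(c) Invariance gives $\|q\|_\infty\to0$. For $\sigma'>\sigma$, the statistic $\mathbb E[\varphi_{\sigma'}(t)\mid y_\sigma]$ is uniformly Lipschitz by Lemma A.2(a). Its total influence is therefore bounded, by (A.1). Its influences are constant on orbits, so they vanish uniformly. At each noncritical $\sigma$, let $\sigma'\downarrow\sigma$. ∎
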